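\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname*{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mF}{\mathcal F}
\newcommand{\mO}{\mathcal O}
\newcommand{\Otil}{\widetilde{\mathcal O}}
\newcommand{\uV}{\underline V}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\trans}{\mathsf T}
\newcommand{\CCE}{\textnormal{\textsc{CCE-Approx}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
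\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Refined Sample Complexity for\\ Independent Linear Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Markov Games with independent linear function approximation, each of $m$ agents has its own $d$-dimensional features. \citet{dai2024} showed that an $\epsilon$-coarse correlated equilibrium of such a game with horizon $H$ can be learned from $\Otil(m^4d^5H^6\epsilon^{-2})$ episodes, where $\Otil$ hides logarithms of the numbers of states and actions. We give a short proof of this theorem through a simpler algorithm. An agent who collects data plays its \textit{most uncertain} action. Every error at a state can then be measured by one number, the largest uncertainty of an action there. The proof needs only classical concentration inequalities, the regret bound of follow-the-perturbed-leader, and a determinant argument. It gives the better bound $\Otil(m^3d^4H^6\epsilon^{-2}\log S)$ for $S$ states, with no dependence on the number of actions. A separate rounding argument gives $\Otil(m^4d^5H^6\epsilon^{-2})$ with no dependence on $S$ either.
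\end{abstract}

\section{Introduction}

The joint action space of a Markov Game grows exponentially with the number of agents $m$, and its state space may be too large to enumerate. \citet{cui2023} and \citet{wang2023} addressed both problems with \textit{independent} linear function approximation, in which each agent models only its own marginal Q-function. To find an $\epsilon$-coarse correlated equilibrium (CCE), their algorithms need $\Otil(m^4d^4H^{10}\epsilon^{-4})$ and $\Otil(m^2d^4H^6A_{\max}^5\epsilon^{-2})$ episodes, respectively.\footnote{$A_{\max}$ is the size of the largest action set. In our own bounds, $\Otil$ hides logarithms of $m,d,H,1/\epsilon$ and $1/\delta$ only, where $\delta$ is the failure probability.}

\citet[Theorem 4.3]{dai2024} obtained the rate $\epsilon^{-2}$ without a polynomial factor in $A_{\max}$. Their bound is $\Otil(m^4d^5H^6\epsilon^{-2})$, up to logarithms of $S$ and $A_{\max}$. The proof is long. It combines magnitude-reduced loss estimators, action-dependent bonuses, adaptive Freedman inequalities, matrix concentration, random gap estimates selected state by state from repeated runs, and lazy policy updates triggered by a potential.

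We prove this sample-complexity theorem without those devices (Theorem~\ref{thm:main}). The algorithm is different, and we make no claim about theirs. We keep the online access model, the decentralized execution, and the high-probability guarantee. The output is a single Markov policy, and the bound improves by a factor $md$. The complete proof is in Sections~\ref{sec:framework}--\ref{sec:analysis}, with two standard lemmas in Appendix~\ref{app:aux}.

\subsection{Key Insights and Technical Overview}

Let $\Lambda$ be the regularized feature covariance of an agent's data. Define the \textit{width} of a state by
\[
b(s)=\max_a\|\Lambda^{-1/2}\phi(s,a)\|.
\]
\citet{dai2024} collect data with the agents' past policies, so they control the uncertainty only of actions those policies play. Much of their work goes into cancelling the error at the unknown best action. We instead let the learning agent play the action attaining $b(s)$, at the one step where it collects its sample. This has three consequences.

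\begin{enumerate}
\item \textit{All errors have the same scale.} After $K$ iterations, the bias, the noise and the average regret at $s$ are each at most $\beta b(s)$, with $\beta$ of order $K^{-1/2}$. A single loss estimate can still have order $K$. But it is at most of order $\sqrt K\,b(s)$, which the ordinary Bernstein inequality tolerates. Nothing has to be cancelled.
\item \textit{Few epochs suffice.} If the current policy has a large expected width, replaying it with the most uncertain actions doubles a determinant. So we run $\Otil(mdH)$ epochs of equal length and return the best one.
\item \textit{Values need no separate regression.} The optimistic value is read off the average loss estimate. It is described by few parameters, which also lets us remove $\log S$ (Theorem~\ref{thm:noS}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Markov Games with Independent Function Approximation.}
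Policy replay, combined with backward induction and a no-regret learner at each state, is due to \citet{cui2023} and \citet{wang2023}. Our algorithm is closest to that of \citet{wang2023}, from whom we also take the one-sample loss estimator and the use of follow-the-perturbed-leader. They explore with uniformly random actions, which costs $\mathrm{poly}(A_{\max})$. \citet{fan2024} obtain the rate $\epsilon^{-2}$ without this cost, but they need a simulator that can revisit states. They and \citet{dai2024} leave the removal of $\log S$ open. \citet{gai2026} study a robust variant, with an $\epsilon^{-4}$ bound under a generative model and online regret linear in $A_{\max}$. We know of no other proof of the theorem of \citet{dai2024}.

\paragraph{Exploration by Maximal Uncertainty.}
Playing the most uncertain action is not a new idea. \citet{zanette2021} use it to control the expected width in stochastic contextual bandits, and \citet{fan2024} use it to grow the core sets on which they query their simulator. Replaying a cover of earlier policies appears in \citet{agarwal2020}. Our observation is that these two ideas together remove the obstacles in the online multi-agent problem.

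\paragraph{Standard Tools.}
Our regret lemma is the argument of \citet{kalai2005} with Gaussian noise; see also \citet{abernethy2014}. The determinant argument is the usual elliptical potential \citep{abbasi2011}. Our covariance estimate plays the role of Lemma 14 of \citet{liu2023}, and we derive it from the inequality of \citet{pinelis1994}. Discretizing optimistic value functions goes back at least to \citet{jin2020}.

\section{Preliminaries}

\paragraph{Markov Games.}
The state space $\mS$ is divided into layers $\mS_1,\dots,\mS_{H+1}$. Except in Theorem~\ref{thm:noS}, it has finite size $S$. Agent $i\in[m]$ has a finite action set $\mA^i$. Each episode starts at a fixed $s_1\in\mS_1$. At $s\in\mS_h$ the agents play $\bm a=(a^1,\dots,a^m)$, agent $i$ observes its loss $\ell^i(s,\bm a)\in[0,1]$, and the game moves to a state of $\mS_{h+1}$ drawn from $\P(\cdot\mid s,\bm a)$. Both $\ell^i$ and $\P$ are unknown. We write $\P V(s,\bm a)$ for the expectation of $V$ at the next state. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

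\paragraph{Policies and Coarse Correlated Equilibria.}
A Markov policy $\pi$ assigns a distribution over joint actions to each state, and $\pi^{-i}$ is its marginal on the agents other than $i$. We write $s\sim_h\pi$ for the state that $\pi$ reaches in layer $h$. Let $V^i_\pi(s)$ be the expected remaining loss of agent $i$. Its best-response value vanishes on $\mS_{H+1}$ and satisfies
\begin{equation}\label{eq:bellman}
V^i_{\dagger,\pi^{-i}}(s)=\min_{a^i}\E_{\bm a^{-i}\sim\pi^{-i}(s)}\big[(\ell^i+\P V^i_{\dagger,\pi^{-i}})(s,\bm a)\big].
\end{equation}
The policy $\pi$ is an \textit{$\epsilon$-CCE} if $V^i_\pi(s_1)-V^i_{\dagger,\pi^{-i}}(s_1)\le\epsilon$ for all $i$. Sample complexity counts episodes.

\paragraph{Independent Linear Function Approximation.}
As in \citet{dai2024}, $\Pi^{\mathrm{est}}$ denotes the policies that the learning algorithm may produce.

\begin{assumption}\label{ass}
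Agent $i$ knows a map $\phi^i\colon\mS\times\mA^i\to\R^d$ with $\|\phi^i\|\le1$. For all $i\in[m]$, $h\in[H]$, $\pi\in\Pi^{\mathrm{est}}$ and $V\colon\mS_{h+1}\to[0,H-h]$, some $\theta$ with $\|\theta\|\le H\sqrt d$ satisfies
\[
\E_{\bm a^{-i}\sim\pi^{-i}(s)}\big[(\ell^i+\P V)(s,\bm a)\big]=\langle\phi^i(s,a^i),\theta\rangle,\qquad\forall s\in\mS_h,\ a^i\in\mA^i.
\]
\end{assumption}

This follows from Assumption 2.1 of \citet{dai2024}, under which the marginal losses and transitions are separately linear.\footnote{The bound on $\theta$ is the usual normalization, and it loses no generality. By John's theorem, the span of the features has coordinates in which their closed symmetric convex hull lies between the balls of radii $d^{-1/2}$ and $1$. In these coordinates, a linear function bounded by $H$ on the features has norm at most $H\sqrt d$.}

Since $\Pi^{\mathrm{est}}$ depends on the algorithm, we say what we need. We invoke Assumption~\ref{ass} only for product policies in which each agent $j$ plays $\argmin_a\langle\phi^j(s,a),w^j\rangle$ for a Gaussian vector $w^j$. The admissible right-hand sides form a convex set that is closed under pointwise limits. So it suffices to assume linearity for linear greedy policies, which is the class of \citet{wang2023}. It also suffices to assume it for softmax policies whose logits are an arbitrary linear function of the feature plus a fixed function of the feature, which is the form used by \citet{dai2024}. Indeed, scaling up the linear part gives a greedy policy, and at each state a Gaussian $w^j$ almost surely produces no tie between distinct features.

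\section{Simplified Policy-Replay Framework}\label{sec:framework}

Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
L=\Big\lceil\log_2\frac{2mdH^2}{\epsilon}\Big\rceil,\qquad T=25mdHL,\qquad \lambda=\frac{\epsilon^2}{729\,dH^3T},\\
\beta=3H\sqrt{d\lambda}=\frac{\epsilon}{9\sqrt{HT}},\qquad \iota=\log\frac{10mHTS}{\delta},\qquad K=\Big\lceil\frac{11d\iota}{\lambda}\Big\rceil.
\end{gathered}
\end{equation}
Then $\lambda\le\frac12$ and $3T/\lambda<2^{21}L^2(mdH^2/\epsilon)^3\le2^{18+5L}<2^{25L}$. Hence
\begin{equation}\label{eq:T}
(3T/\lambda)^{mdH}<2^T.
\end{equation}

\begin{algorithm}[t]
\caption{Policy Replay with Most Uncertain Actions}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose any Markov policy $\tilde\pi_0$ and any maps $e_0^i\colon\mS\to\mA^i$.
\FOR{$t=1,\dots,T$}
\STATE Set $\uV_t^i=0$ on $\mS_{H+1}$ for all $i$.
\FOR{$h=H,\dots,1$}
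\STATE Let $\rho^i_{t,h}$ be the law of $(s,e^i_\tau(s))$, where $\tau$ is uniform on $\{0,\dots,t-1\}$ and $s\sim_h\tilde\pi_\tau$.
\STATE Obtain $\tilde\pi_t$ and $(\uV^i_t,e^i_t)_{i}$ on $\mS_h$ from $\CCE_h\big((\rho^i_{t,h},\uV^i_t|_{\mS_{h+1}})_{i}\big)$.
\ENDFOR
\STATE Play $\tilde\pi_t$ for $K$ episodes. Let $J^i_t$ be the average total loss of agent $i$.
\ENDFOR
\RETURN the policy $\tilde\pi_t$, $t\in[T]$, that minimizes $\max_i\{J^i_t-\uV^i_t(s_1)\}$.
\end{algorithmic}
\end{algorithm}

Each epoch of Algorithm~\ref{alg:main} builds a policy from the last layer to the first. The subroutine $\CCE_h$ receives distributions $\rho^i$ on $\mS_h\times\mA^i$ and values $\uV^i$ on $\mS_{h+1}$. One draw from $\rho^i$ costs one episode. For each agent, the subroutine computes a positive definite matrix $\Lambda^i$, which defines
\begin{equation}\label{eq:width}
\psi^i(s,a)=(\Lambda^i)^{-1/2}\phi^i(s,a),\qquad b^i(s)=\max_a\|\psi^i(s,a)\|,\qquad e^i(s)\in\argmax_a\|\psi^i(s,a)\|.
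\end{equation}
It returns the maps $e^i$, a policy $\tilde\pi$ on $\mS_h$, and values $\uV^i\colon\mS_h\to[0,H-h+1]$. We say that a call \textit{succeeds} if, for all $i\in[m]$ and $s\in\mS_h$,
\begin{gather}
\Lambda^i\succeq\tfrac12\Big(\lambda I+\E_{\rho^i}[\phi^i(\phi^i)^\trans]\Big),\label{eq:C1}\\
\uV^i(s)\le\min_{a^i}\E_{\bm a^{-i}\sim\tilde\pi^{-i}(s)}\big[(\ell^i+\P\uV^i)(s,\bm a)\big],\label{eq:C2}\\
\E_{\bm a\sim\tilde\pi(s)}\big[(\ell^i+\P\uV^i)(s,\bm a)\big]-\uV^i(s)\le3\beta\,b^i(s).\label{eq:C3}
\end{gather}

\begin{theorem}[Guarantee of the Framework]\label{thm:framework}
If all calls succeed and $|J^i_t-V^i_{\tilde\pi_t}(s_1)|\le\epsilon/4$ for all $i$ and $t$, then Algorithm~\ref{alg:main} returns an $\epsilon$-CCE.
\end{theorem}

\begin{proof}
Write $\Lambda^i_{t,h}$ and $b^i_t$ for the matrices and widths of epoch $t$. Let $G_t=\max_i\{V^i_{\tilde\pi_t}(s_1)-\uV^i_t(s_1)\}$. Backward induction with \eqref{eq:bellman} and \eqref{eq:C2} gives $\uV^i_t\le V^i_{\dagger,\tilde\pi_t^{-i}}$, so $\tilde\pi_t$ is a $G_t$-CCE. The selected epoch minimizes $G_t$ up to $\epsilon/2$. It therefore suffices to find one epoch with $G_t\le\epsilon/2$.

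Define
\[
C^i_{t,h}=\E_{s\sim_h\tilde\pi_t}\big[\phi^i(s,e^i_t(s))\,\phi^i(s,e^i_t(s))^\trans\big],\qquad
M^i_{t,h}=\lambda I+\sum_{\tau=0}^{t-1}C^i_{\tau,h},\qquad
D_t=\prod_{i,h}\det M^i_{t,h}.
\]
For $t\le T+1$ we have $\lambda I\preceq M^i_{t,h}\preceq3TI$, so $D_{T+1}/D_1<2^T$ by \eqref{eq:T}. Choose $t\in[T]$ with $D_{t+1}<2D_t$. Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$,
\[
1+\sum_{i,h}\tr\big((M^i_{t,h})^{-1}C^i_{t,h}\big)\le\frac{D_{t+1}}{D_t}<2.
\]
By \eqref{eq:C1}, $\Lambda^i_{t,h}\succeq\frac12(\lambda I+\frac1t\sum_{\tau<t}C^i_{\tau,h})\succeq M^i_{t,h}/(2T)$. Because the action $e^i_t(s)$ attains the width, every agent satisfies
\[
\sum_{h=1}^H\E_{s\sim_h\tilde\pi_t}[b^i_t(s)^2]=\sum_{h=1}^H\tr\big((\Lambda^i_{t,h})^{-1}C^i_{t,h}\big)\le2T.
\]
Now average \eqref{eq:C3} over $s\sim_h\tilde\pi_t$ and sum over $h$. The left side telescopes, and Cauchy--Schwarz gives
\[
V^i_{\tilde\pi_t}(s_1)-\uV^i_t(s_1)\le3\beta\sum_{h=1}^H\E_{s\sim_h\tilde\pi_t}[b^i_t(s)]\le3\beta\sqrt{2HT}=\frac{\sqrt2}{3}\,\epsilon\le\frac\epsilon2.\qedhere
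\]
\end{proof}

\section{Simplified \textsc{CCE-Approx} Subroutine}\label{sec:subroutine}

Algorithm~\ref{alg:cce} whitens the features and then runs follow-the-perturbed-leader at every state. All states share the same loss vectors $g^i_k$. An agent draws its own sample from the fixed distribution $\rho^i$ while its opponents use their current policies. Actions after step $h$ are arbitrary.

To execute the returned policy, the agents draw a common index $k$ and private perturbations, afresh at every step. Each agent needs only the states, its own actions and losses, and shared randomness. For the final selection in Algorithm~\ref{alg:main}, it announces one number per epoch.

\begin{algorithm}[t]
\caption{$\CCE_h$}\label{alg:cce}
\begin{algorithmic}[1]
\REQUIRE For each agent $i$, a distribution $\rho^i$ on $\mS_h\times\mA^i$ and values $\uV^i\colon\mS_{h+1}\to[0,H-h]$.
\STATE For each $i$, let $\hat\Sigma^i$ be the average of $\phi^i(\phi^i)^\trans$ over $K$ draws from $\rho^i$. Set $\Lambda^i=\hat\Sigma^i+\lambda I$, and define $\psi^i,b^i,e^i$ by \eqref{eq:width}.
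\FOR{$k=1,\dots,K$}
\STATE Let $\pi_k=\pi_k^1\times\dots\times\pi_k^m$, where $\pi^i_k(s)$ is the law (with ties broken uniformly) of
\[
\argmin_a\big\langle\psi^i(s,a),\ \xi+g^i_1+\dots+g^i_{k-1}\big\rangle,\qquad\xi\sim\mathcal N(0,H^2KI).
\]
\STATE For each $i$, play one episode with $(s,a^i)\sim\rho^i$ and $\bm a^{-i}\sim\pi_k^{-i}(s)$ at step $h$. With $s'$ the next state, set $g^i_k=\big(\ell^i(s,\bm a)+\uV^i(s')\big)\,\psi^i(s,a^i)$.
\ENDFOR
\STATE Set $\bar g^i=\frac1K\sum_kg^i_k$ and $U^i(s)=\min_a\langle\psi^i(s,a),\bar g^i\rangle-\beta b^i(s)$ for $s\in\mS_h$.
\RETURN $\tilde\pi(s)=\frac1K\sum_k\pi_k(s)$, the values $\uV^i(s)=\min\{\max\{U^i(s),0\},H-h+1\}$, and the maps $e^i$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Guarantees}

\begin{theorem}[Guarantee of the Subroutine]\label{thm:cce}
Under Assumption~\ref{ass}, a call to Algorithm~\ref{alg:cce} succeeds with probability at least $1-8mSe^{-\iota}$, conditionally on everything before the call.
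\end{theorem}

We prove this in Section~\ref{sec:analysis}. Together with Theorem~\ref{thm:framework}, it gives the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption~\ref{ass}, Algorithms~\ref{alg:main} and~\ref{alg:cce} return a Markov $\epsilon$-CCE with probability at least $1-\delta$. The number of episodes is
\[
\mO\Big(\frac{m^3d^4H^6}{\epsilon^2}\,L^2\Big(L+\log\frac S\delta\Big)\Big),\qquad\text{where }L=\Big\lceil\log_2\frac{2mdH^2}{\epsilon}\Big\rceil.
\]
\end{theorem}

\begin{proof}
By Hoeffding's inequality, each $J^i_t$ has error above $\epsilon/4$ with probability at most $2e^{-K\epsilon^2/(8H^2)}\le2e^{-\iota}$. By Theorem~\ref{thm:cce}, the hypotheses of Theorem~\ref{thm:framework} therefore fail with probability at most $(8mHTS+2mT)e^{-\iota}\le\delta$. The algorithm plays $T(2mH+1)K=\mO(md^2H^4T^2\iota/\epsilon^2)$ episodes. Substitute $T=25mdHL$ and $\iota=\mO(L+\log(S/\delta))$.
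\end{proof}

The following extension is proved in Appendix~\ref{app:noS}. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[No Dependence on the Number of States]\label{thm:noS}
Let $\mS$ be a standard Borel space, with measurable losses, transitions and features satisfying Assumption~\ref{ass}. A variant of the algorithm that rounds each $\bar g^i$ to a grid returns a Markov $\epsilon$-CCE with probability at least $1-\delta$. The number of episodes is
\[
\mO\Big(\frac{m^3d^4H^6}{\epsilon^2}\,L^2\Big(mdL+\log\frac1\delta\Big)\Big)=\Otil(m^4d^5H^6\epsilon^{-2}).
\]
\end{theorem}

\section{Analysis of the Simplified \textsc{CCE-Approx} Subroutine}\label{sec:analysis}

This section proves Theorem~\ref{thm:cce}. Condition on everything before the call. Fix an agent $i$ and omit its index where possible. Put $\Sigma=\E_\rho[\phi\phi^\trans]$ and $\Gamma=\Sigma+\lambda I$. Every probabilistic step uses the following lemma.

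\begin{lemma}\label{lem:conc}
Let $(x_k,Z_k)_{k=1}^K$ be adapted to a filtration $(\mF_k)$. Suppose that $x_k$ is the feature of a draw from $\rho$ independent of $\mF_{k-1}$, and that $Z_k$ lies in a Euclidean space with $\|Z_k\|\le\|\Gamma^{-1/2}x_k\|$. Then, with probability at least $1-2e^{-\iota}$,
\[
\Big\|\frac1K\sum_{k=1}^K\big(Z_k-\E[Z_k\mid\mF_{k-1}]\big)\Big\|\le\frac{\sqrt\lambda}2.
\]
\end{lemma}

\begin{proof}
Each summand has norm at most $2/\sqrt\lambda$ and conditional second moment at most $\tr(\Gamma^{-1}\Sigma)\le d$. Bernstein's inequality (Lemma~\ref{lem:bernstein}) with $r=K\sqrt\lambda/2$ bounds the failure probability by $2\exp\big(-K\lambda/(8d+\frac83)\big)\le2e^{-\iota}$.
\end{proof}

\subsection{Controlling the Covariance}

Apply Lemma~\ref{lem:conc} to the draws in Line 1, with $Z_k=\Gamma^{-1/2}x_kx_k^\trans$ in the Frobenius norm. This gives
\begin{equation}\label{eq:cov}
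\|\Gamma^{-1/2}(\hat\Sigma-\Sigma)\|_F\le\sqrt\lambda/2.
\end{equation}
Since $\|\Gamma^{-1/2}\|\le\lambda^{-1/2}$, we get $\|\Gamma^{-1/2}(\hat\Sigma-\Sigma)\Gamma^{-1/2}\|\le\frac12$. That is, $\frac12\Gamma\preceq\Lambda\preceq\frac32\Gamma$, which proves \eqref{eq:C1}.

From now on, condition on Line 1 and assume \eqref{eq:cov}. Let $\mF_k$ be the history through iteration $k$, and let $x_k=\phi(s,a^i)$ be the feature that agent $i$ samples in that iteration. It is independent of $\mF_{k-1}$. As $\Lambda^{-1}\preceq2\Gamma^{-1}$,
\begin{equation}\label{eq:size}
\|g_k\|\le H\|\Lambda^{-1/2}x_k\|\le\sqrt2H\|\Gamma^{-1/2}x_k\|.
\end{equation}
The argument for \eqref{eq:cov}, applied to these new draws, gives $\frac1K\sum_kx_kx_k^\trans\preceq\frac32\Gamma$. Therefore
\begin{equation}\label{eq:squares}
\sum_k\|g_k\|^2\le2H^2\tr\Big(\Gamma^{-1}\sum_kx_kx_k^\trans\Big)\le3dH^2K.
\end{equation}

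\subsection{Controlling the Estimation Error}

Let $\theta_k$ be the least-norm vector that Assumption~\ref{ass} provides for $\pi_k$ and the input $\uV^i$. It is $\mF_{k-1}$-measurable. Put $w_k=\Lambda^{1/2}\theta_k$, so that
\begin{equation}\label{eq:w}
\E_{\bm a^{-i}\sim\pi_k^{-i}(s)}\big[(\ell^i+\P\uV^i)(s,\bm a)\big]=\langle\psi(s,a^i),w_k\rangle.
\end{equation}
We have $\E[g_k\mid\mF_{k-1}]=\Lambda^{-1/2}\Sigma\theta_k$. By \eqref{eq:cov}, the bias of $g_k$ satisfies
\begin{align*}
\big\|\E[g_k\mid\mF_{k-1}]-w_k\big\|
&=\big\|\Lambda^{-1/2}(\Sigma-\hat\Sigma-\lambda I)\theta_k\big\|\\
&\le\sqrt2\Big(\frac{\sqrt\lambda}2+\sqrt\lambda\Big)H\sqrt d=\frac3{\sqrt2}H\sqrt{d\lambda}.
\end{align*}

Let $p_k(s)=\E_{a\sim\pi^i_k(s)}[\psi(s,a)]$. This vector is $\mF_{k-1}$-measurable and has norm at most $b(s)$. By \eqref{eq:size}, Lemma~\ref{lem:conc} applies to $Z_k=g_k/(\sqrt2H)$. For each $s\in\mS_h$ with $b(s)>0$, it also applies to $Z_k=\langle p_k(s),g_k\rangle/(\sqrt2Hb(s))$. Write $\bar w=\frac1K\sum_kw_k$ and $\beta_0=2\sqrt2H\sqrt{d\lambda}\le\beta$. Adding the bias to these deviation bounds gives
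\begin{align}
\|\bar g-\bar w\|&\le\beta_0,\label{eq:vector}\\
\frac1K\sum_k\langle p_k(s),w_k-g_k\rangle&\le\beta_0\,b(s),\qquad\forall s\in\mS_h.\label{eq:state}
\end{align}
When $b(s)=0$, the second inequality is trivial.

\subsection{Putting the Bounds Together}

We have used Lemma~\ref{lem:conc} at most $S+3$ times per agent. So all the bounds above hold for all agents except with probability $2m(S+3)e^{-\iota}\le8mSe^{-\iota}$. The rest is deterministic. Fix $s\in\mS_h$.

By \eqref{eq:vector}, $U(s)\le\min_a\langle\psi(s,a),\bar w\rangle$. By \eqref{eq:w}, this minimum is the right side of \eqref{eq:C2}, and it lies in $[0,H-h+1]$. Clipping $U(s)$ to that interval therefore gives
\begin{equation}\label{eq:sandwich}
U(s)\le\uV^i(s)\le\min_a\langle\psi(s,a),\bar w\rangle,
\end{equation}
which proves \eqref{eq:C2}.

Next apply the regret bound of Lemma~\ref{lem:ftpl} to the set $\{\psi(s,a):a\in\mA^i\}$ with $\sigma=H\sqrt K$. By \eqref{eq:squares} and $K\ge11d/\lambda$,
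\begin{equation}\label{eq:regret}
\frac1K\sum_k\langle p_k(s),g_k\rangle-\min_a\langle\psi(s,a),\bar g\rangle\le\frac{4dH}{\sqrt K}\,b(s)\le\beta b(s).
\end{equation}
Each $\pi_k$ is a product policy. So \eqref{eq:w}, \eqref{eq:state}, \eqref{eq:regret} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:final}
\begin{aligned}
\E_{\bm a\sim\tilde\pi(s)}\big[(\ell^i+\P\uV^i)(s,\bm a)\big]=\frac1K\sum_k\langle p_k(s),w_k\rangle
&\le\min_a\langle\psi(s,a),\bar g\rangle+(\beta_0+\beta)b(s)\\
&\le U(s)+3\beta b(s)\le\uV^i(s)+3\beta b(s).
\end{aligned}
\end{equation}
This is \eqref{eq:C3}, and Theorem~\ref{thm:cce} is proved.\hfill$\square$

\section{Conclusion}

When agents sample their most uncertain actions, a per-state error proportional to the width is enough to learn a CCE, and standard tools provide such an error bound. This gives a short proof of the sample complexity of \citet{dai2024} with smaller powers of $m$ and $d$. With rounding, it gives their original exponents for infinite state spaces. We have not tried to optimize the dependence on $m$, $d$ and $H$.

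\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \textit{NeurIPS}, 2011.

\bibitem[Abernethy et~al.(2014)]{abernethy2014}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \textit{COLT}, 2014.

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, M.~Henaff, S.~Kakade, and W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \textit{NeurIPS}, 2020.

\bibitem[Cui et~al.(2023)]{cui2023}
Q.~Cui, K.~Zhang, and S.~S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. \textit{COLT}, 2023. arXiv:2302.03673.

\bibitem[Dai et~al.(2024)]{dai2024}
Y.~Dai, Q.~Cui, and S.~S. Du. Refined sample complexity for Markov games with independent linear function approximation. \textit{COLT}, 2024. arXiv:2402.07082.

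\bibitem[Fan et~al.(2024)]{fan2024}
J.~Fan, Y.~Han, J.~Zeng, J.-F. Cai, Y.~Wang, Y.~Xiang, and J.~Zhang. RL in Markov games with independent function approximation: Improved sample complexity bound under the local access model. \textit{AISTATS}, 2024. arXiv:2403.11544.

\bibitem[Gai and Shi(2026)]{gai2026}
J.~Gai and L.~Shi. Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125, 2026.

\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. \textit{COLT}, 2020.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \textit{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Liu et~al.(2023)]{liu2023}
H.~Liu, C.-Y. Wei, and J.~Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. \textit{NeurIPS}, 2023.

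\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \textit{Annals of Probability}, 22(4):1679--1706, 1994. arXiv:1208.2200.

\bibitem[Wang et~al.(2023)]{wang2023}
Y.~Wang, Q.~Liu, Y.~Bai, and C.~Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. \textit{COLT}, 2023. arXiv:2302.06606.

\bibitem[Zanette et~al.(2021)]{zanette2021}
A.~Zanette, K.~Dong, J.~Lee, and E.~Brunskill. Design of experiments for stochastic contextual linear bandits. \textit{NeurIPS}, 2021. arXiv:2107.09912.

\end{thebibliography}

\appendix

\section{Removing the Dependence on the Number of States}\label{app:noS}

The size $S$ entered only through the union bound in \eqref{eq:state}. But the proof of Theorem~\ref{thm:framework} uses \eqref{eq:C3} only on average over $s\sim_h\tilde\pi_t$. This distribution depends on the data of layer $h$, though only through the values passed to layer $h-1$. We therefore take a union bound over those values instead of over the states.

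\begin{proof}[Proof of Theorem~\ref{thm:noS}]
Replace $S$ in the definition of $\iota$ by $N=(9/\lambda)^{md}$. In the definition of $U^i$, replace $\bar g^i$ by a nearest point $z^i$ of the grid $\frac14H\sqrt\lambda\,\mathbb Z^d$. Since $\|\bar g^i\|\le H/\sqrt\lambda$, each coordinate of $z^i$ has at most $8/\lambda+2\le9/\lambda$ possible values. So $z=(z^1,\dots,z^m)$ lies in a fixed set of size at most $N$. Moreover,
\begin{equation}\label{eq:round}
\|z^i-\bar g^i\|\le\tfrac18H\sqrt{d\lambda}\le\beta-\beta_0.
\end{equation}

For the analysis, generate all the randomness of each call, including the transitions of the game, from an independent seed. This is possible because a Markov kernel between standard Borel spaces can be realized as a measurable function of its input and a uniform random variable.

Fix an epoch $t$ and a layer $h$. Condition on the history through Line 1 of this call, and also on the seeds of the calls for layers $1,\dots,h-1$ of epoch $t$. Those seeds are independent of the present call, so the analysis in Section~\ref{sec:analysis} remains valid. Under this conditioning, $z$ determines the values $\uV^i_t$ on $\mS_h$. These determine $\tilde\pi_t$ on layers $1,\dots,h-1$, and hence the law $\nu_z$ of $s\sim_h\tilde\pi_t$. Thus this law belongs to a family of at most $N$ distributions that is fixed before the loop over $k$ begins.

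For each $\nu$ in the family, the vector $\E_{s\sim\nu}[p_k(s)]$ is $\mF_{k-1}$-measurable and has norm at most $\E_{s\sim\nu}[b(s)]$. Using it in place of $p_k(s)$ in the proof of \eqref{eq:state} gives
\[
\E_{s\sim\nu}\Big[\frac1K\sum_k\langle p_k(s),w_k-g_k\rangle\Big]\le\beta_0\E_{s\sim\nu}[b(s)].
\]
Except with probability $8mNe^{-\iota}$, this holds for all agents and all $\nu$ in the family, together with \eqref{eq:cov}, \eqref{eq:squares} and \eqref{eq:vector}. In particular, it holds for the realized $\nu_z$.

On this event, \eqref{eq:C1} and \eqref{eq:regret} hold as before. By \eqref{eq:vector} and \eqref{eq:round}, $\|z^i-\bar w\|\le\beta$, so \eqref{eq:sandwich} and \eqref{eq:C2} hold at every state. By \eqref{eq:round} again,
\[
\min_a\langle\psi(s,a),\bar g\rangle+(\beta_0+\beta)b(s)\le U(s)+3\beta b(s)
\]
for the rounded $U$. Hence \eqref{eq:final} holds on average over $s\sim_h\tilde\pi_t$, which is all that the proof of Theorem~\ref{thm:framework} uses. The proof of Theorem~\ref{thm:main} now applies with $N$ in place of $S$, and $\log N=\mO(mdL)$.
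\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Bernstein's Inequality for Vectors}

\begin{lemma}[{\citealp[Theorem 3.4]{pinelis1994}}]\label{lem:bernstein}
Let $X_1,\dots,X_K$ be martingale differences in a Euclidean space. Suppose that $\|X_k\|\le R$ and $\sum_k\E[\|X_k\|^2\mid\mF_{k-1}]\le v$ almost surely. Then, for all $r>0$,
\[
\Pr\Big\{\Big\|\sum_kX_k\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2v+2Rr/3}\Big).
\]
\end{lemma}

Pinelis states the stronger Bennett form. The form above follows from the standard inequality $(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$ with $u=Rr/v$.

\subsection{Follow-the-Perturbed-Leader Regret Guarantee}

For completeness, we include the argument of \citet{kalai2005}. The statement is deterministic, so it applies to adaptively generated loss vectors.

\begin{lemma}\label{lem:ftpl}
Let $X\subset\R^d$ be a finite set of vectors of norm at most $b$, and let $x(w)\in\argmin_{x\in X}\langle x,w\rangle$. Given $g_1,\dots,g_K\in\R^d$, put $W_k=\xi+g_1+\dots+g_k$ with $\xi\sim\mathcal N(0,\sigma^2I)$, and $p_k=\E[x(W_{k-1})]$. Then, for all $x\in X$,
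\[
\sum_{k=1}^K\langle p_k-x,g_k\rangle\le b\Big(\sigma\sqrt d+\frac1\sigma\sum_{k=1}^K\|g_k\|^2\Big).
\]
\end{lemma}

\begin{proof}
Ties have probability zero, so $p_k$ is well defined. Let $F(w)=\min_{x\in X}\langle x,w\rangle$. Then $\langle x(W_k),g_k\rangle\le F(W_k)-F(W_{k-1})$. Summing and taking expectations gives
\[
\sum_k\langle p_{k+1},g_k\rangle\le\E[F(W_K)]-\E[F(\xi)]\le\sum_k\langle x,g_k\rangle+b\sigma\sqrt d.
\]
By Pinsker's inequality, the Gaussian vectors $W_{k-1}$ and $W_k$ are within total variation distance $\|g_k\|/(2\sigma)$. Since $|\langle x(\cdot),g_k\rangle|\le b\|g_k\|$, we get $\langle p_k-p_{k+1},g_k\rangle\le b\|g_k\|^2/\sigma$. Adding these bounds proves the lemma.
\end{proof}

\end{document}
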